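\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ball}{\mathbb B}
\newcommand{\gs}{\gamma_\star}
\newcommand{\go}{\gamma_{\rm opt}}
\title{Invariant-Ellipsoid Performance within a Constant Factor\\without a Disturbance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Invariant-ellipsoid design bounds the peak output of a linear system, provided that the matrix through which bounded disturbances enter is known. This paper shows that not knowing it costs at most an absolute constant. Consider a known discrete-time plant with the usual LQR properties, exact state measurements, and zero initial state. We construct one switching controller, built from Riccati gains, that receives no information about the size or directions of the disturbances. For every disturbance matrix, its output stays at all times within $12$ times the optimal trace-ellipsoid bound for that matrix. No linear controller achieves such a constant: on certain plants of order $n$, its loss is at least a multiple of $\sqrt{\log n}$. A second controller, which need not be computationally efficient, has transient factor $14$. Asymptotically, it comes within any prescribed relative tolerance of the best peak achievable by nonlinear feedback that knows the disturbance matrix. Both guarantees extend, with modified constants, to an unknown plant and a batch collected under unmeasured disturbances. This extension assumes a full-rank output penalty, a controllable least-squares model, and an explicit signal-to-noise condition.
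\end{abstract}

\section{Introduction}
The LQR gain is optimal for every covariance of white process noise, so it can be designed without a noise model. Bounded disturbances are different. The invariant-ellipsoid method~\cite{Boyd,Abedor,Nazin} starts from a matrix $E$ that describes their size and directions, and its optimal gain depends on $E$. For the trace criterion, the design reduces to a Riccati equation and a search over one scalar parameter~\cite{Peregudin,Dogadin}. Dinh, Dogadin, and Peregudin~\cite{Dinh} certify this search globally from data. They recover $E$ by measuring the disturbance during the experiment. Without that measurement, a batch need not reveal $E$ even when it determines the dynamics, because a disturbance that was silent in the experiment may appear in operation.

Data-based designs that allow unmeasured disturbances usually take a disturbance matrix or a noise model as prior information~\cite{Bianchi,Huang}. Adaptive control can dispense with a known bound. Sokolov~\cite{Sokolov} obtains asymptotically near-optimal rejection, and supervisory and unfalsified control~\cite{Morse,Safonov} discard candidates online. The transients of such switching schemes can be poor~\cite{Dehghani}. Competitive and online control~\cite{Goel,Nakamura,Xu} compare a controller with better-informed ones, but in accumulated cost. That comparison does not preserve a peak bound.

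We ask whether a single controller can deliver, from the first step, the peak bound that would have been certified had $E$ been known. The obstacle is that each discarded candidate leaves a transient behind. These transients can overlap, and the number of plausible candidates has no plant-independent bound.

Our main result is that the loss is at most a factor of $12$ on every plant satisfying Assumption~\ref{ass:main} below (Theorem~\ref{thm:main}). The starting point is a feature of the formulas in~\cite{Dogadin,Dinh}: the matrix $E$ selects the scalar parameter, while the gain at a given parameter does not depend on $E$. The candidates are therefore ordered by time scale. We show that if they are tried from fastest to slowest, their transients sum to an absolute constant, however many there are. We then add asymptotic near-optimality among all causal controllers (Theorem~\ref{thm:asym}), treat data with unmeasured disturbances (Theorem~\ref{thm:data}), and prove that linear feedback cannot give a plant-independent factor (Theorem~\ref{thm:linear}).

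Several ingredients are borrowed. Parameter monotonicity and the exclusion of parameters near one come from~\cite{Dinh}. Sharing the state among several gains is familiar from interpolation-based control~\cite{Bacic}, and acting on reconstructed disturbances from system level synthesis~\cite{SLS}. Our look-ahead test is of the type used for output-admissible sets~\cite{Gilbert}. Doubling an unknown performance level is a standard device in online algorithms.

\section{Problem and Available Information}
Consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+d_k,\qquad z_k=Cx_k+Du_k,\qquad x_0=0,
\label{eq:plant}
\end{equation}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The disturbances belong to $E\ball=\{Ew:\|w\|\leq1\}$, where the \emph{channel} $E$ may have any number of columns. Vector norms are Euclidean. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\rho(\cdot)$ is the spectral radius. Write $F_K=A+BK$ and $C_K=C+DK$.

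\begin{assumption}\label{ass:main}
$(A,B)$ is controllable, $(C,A)$ is observable, $C^\top D=0$, and $D^\top D\succ0$.
\end{assumption}

Thus $\|z_k\|^2=\|Cx_k\|^2+\|Du_k\|^2$. By observability, an undisturbed trajectory with bounded output has bounded state and input. If its output vanishes for $n$ steps, its initial state is zero.

\subsection{Which bounds are to be matched?}
A pair $(\alpha,K)$ is admissible if $\rho(F_K)^2<\alpha<1$. The solution of $P=\alpha^{-1}F_KPF_K^\top+(1-\alpha)^{-1}EE^\top$ then describes an invariant ellipsoid, on which $\|z\|^2$ is at most
\begin{equation}
J_E(\alpha,K)=\tr(C_KPC_K^\top)=\frac1{1-\alpha}\sum_{i\geq0}\alpha^{-i}\|C_KF_K^iE\|_F^2 .
\label{eq:J}
\end{equation}
Our first benchmark is
\[
\gs(E)=\inf\bigl\{J_E(\alpha,K)^{1/2}:(\alpha,K)\text{ admissible}\bigr\}.
\]
Its square is the infimum certified in~\cite{Dinh}.

The second benchmark involves no ellipsoidal enclosure. A causal policy is any rule that determines $u_k$ from $x_0,\dots,x_k$. For a compact convex set $V=-V$, let
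\[
\go(V)=\inf_{\text{causal policies}}\ \sup_{d_0,d_1,\ldots\in V}\ \sup_k\|z_k\| .
\]
Both benchmarks are positively homogeneous, and $\go$ is monotone under inclusion. Moreover, $\go(E\ball)\leq\gs(E)$. If $V\neq\{0\}$, a single nonzero disturbance forces a positive minimum output energy over the next $n$ steps, so $\go(V)>0$.

We use the standard LQR theorem~\cite{Lewis} for the pair $(A,B)/\sqrt\alpha$, where $0<\alpha\leq1$. It gives a Riccati solution $S(\alpha)\succ0$ and a gain $K(\alpha)$ such that $\rho(F_{K(\alpha)})^2<\alpha$ and
\begin{equation}
x^\top S(\alpha)x=\min_{u_0,u_1,\ldots}\ \sum_{i\geq0}\alpha^{-i}\|z_i\|^2 .
\label{eq:lqr}
\end{equation}
The minimum is over undisturbed trajectories from $x$, and the feedback $K(\alpha)$ attains it. Hence $S(\alpha)$ is non-increasing in $\alpha$, and, as in~\cite{Dogadin,Dinh},
\begin{equation}
\gs(E)^2=\inf_{0<\alpha<1}f_E(\alpha),\qquad
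f_E(\alpha)=J_E(\alpha,K(\alpha))=\frac{\tr(E^\top S(\alpha)E)}{1-\alpha}.
\label{eq:f}
\end{equation}

\subsection{What the controller knows}
Until Section~\ref{sec:data}, the controller knows $A,B,C,D$ and measures the state exactly. It knows nothing about $E$, not even a bound on its norm. When choosing $u_{k+1}$, it can compute the \emph{residual} $d_k=x_{k+1}-Ax_k-Bu_k$.

Our controllers consist of \emph{branches}. A branch is a simulated copy of~\eqref{eq:plant} that starts at zero and has its own control law. Each residual is given to exactly one branch, and the plant receives the sum of the branch inputs. By linearity, the plant state and output are the sums of the branch states and outputs.

\section{Bounds for Overlapping Transients}
We first bound a branch that receives disturbances for a limited time. We then add these bounds over branches used in succession.

\subsection{One gain over one time window}
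The candidate parameters are
\[
\theta_j=4^{-j},\qquad \alpha_j=1-\theta_j,\qquad j=1,2,\ldots
\]
Write $K_j=K(\alpha_j)$, $F_j=F_{K_j}$, and $C_j=C_{K_j}$. A larger index permits slower decay. The next lemma restricts the Cauchy--Schwarz argument of~\cite{Dogadin} to a finite window. Its second part is the interval and tail estimate of~\cite{Dinh}.

\begin{lemma}[Window and grid bounds]\label{lem:window}
If $\xi=\sum_{i=0}^{a-1}F_j^iv_i$ with $v_i\in E\ball$, then
\begin{equation}
\|C_jF_j^s\xi\|^2\leq f_E(\alpha_j)\,\alpha_j^s(1-\alpha_j^a)\qquad\text{for all }s\geq0 .
\label{eq:window}
\end{equation}
If $0\neq d\in E\ball$ and $c=d^\top S(1)d$, then
\begin{equation}
f_E(\alpha_j)\geq c/\theta_j,\qquad
c\leq\gs(E)^2\leq\min_jf_E(\alpha_j)\leq4\gs(E)^2 .
\label{eq:grid}
\end{equation}
\end{lemma}
\begin{proof}
By the triangle and Cauchy--Schwarz inequalities,
\[
\|C_jF_j^s\xi\|^2\leq\Bigl(\sum_{i=s}^{s+a-1}\|C_jF_j^iE\|_F\Bigr)^2
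\leq(1-\alpha_j)f_E(\alpha_j)\sum_{i=s}^{s+a-1}\alpha_j^i ,
\]
which is~\eqref{eq:window}. Since $dd^\top\preceq EE^\top$ and $S(\alpha)\succeq S(1)$, we have $f_E(\alpha)\geq c/(1-\alpha)$. This gives the lower bounds in~\eqref{eq:grid} and shows that the minimum over $j$ is attained. Put $\alpha_0=0$. For $\alpha_{j-1}<\alpha\leq\alpha_j$, monotonicity of $S$ gives $f_E(\alpha_j)\leq f_E(\alpha)(1-\alpha)/\theta_j\leq4f_E(\alpha)$. Taking the infimum over $\alpha$ finishes the proof.
\end{proof}

\subsection{Fast gains before slow gains}
Bound~\eqref{eq:window} is small in two situations: the branch has been left alone for long enough, or it has not been used for long enough. Suppose that the gains are used in order of increasing $j$. The fast branches are then the old ones, and the slow branches are the recent ones. At any instant, only those near one crossover scale can contribute much.

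\begin{lemma}[Ordered windows]\label{lem:order}
Let $a_j,s_j$, $j\geq1$, be nonnegative integers, with finitely many $a_j$ nonzero and $s_j\geq\sum_{i>j}a_i$. Then
\begin{equation}
\sum_{j\geq1}\bigl[\alpha_j^{s_j}(1-\alpha_j^{a_j})\bigr]^{1/2}\leq\tfrac32 .
\label{eq:order}
\end{equation}
\end{lemma}
\begin{proof}
Let $t_j$ be the $j$th term and put $\tau_j=\sum_{i>j}a_i$. Then
\[
t_j\leq e^{-\theta_j\tau_j/2},\qquad t_j\leq\sqrt{\theta_ja_j}.
\]
Let $\ell$ be the first index for which $v=\theta_\ell\tau_\ell\leq3$. Because $\tau_j$ is non-increasing, $\theta_j\tau_j>3\cdot4^{\ell-1-j}$ for $j<\ell$. Therefore
\[
\sum_{j<\ell}t_j\leq\sum_{i\geq0}e^{-(3/2)4^i}<0.23 .
\]
Since $\sum_{j>\ell}\theta_j=\theta_\ell/3$, the Cauchy--Schwarz inequality gives
\[
t_\ell+\sum_{j>\ell}t_j\leq e^{-v/2}+\sqrt{v/3}.
\]
By convexity and a check at the endpoints, $e^{-v/2}\leq1-0.39v$ on $[0,1]$ and $e^{-v/2}\leq0.8-0.19v$ on $[1,3]$. Also $\sqrt{v/3}\leq bv+1/(12b)$ for every $b>0$. Taking $b=0.39$ and $b=0.19$ respectively gives $e^{-v/2}+\sqrt{v/3}<1.24$. The total is below $1.47$.
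\end{proof}

The order is essential. In the reverse order, take $a_j=4^j$ and $s_j=\sum_{i<j}a_i$ for $j\leq N$. Each of these $N$ terms is at least $[\tfrac23(1-e^{-1})]^{1/2}>0.6$, so the sum grows linearly with the number of gains.

\section{A Certificate for Every Disturbance Channel}
The factor $f_E(\alpha_j)$ in~\eqref{eq:window} is unknown. We replace it by a guess $\Gamma^2$ and check the resulting inequality \emph{before} a branch accepts each residual. A wrong guess is thus detected before it can affect the bound.

\subsection{Accepting a residual and changing the gain}
For $a\geq1$, say that $(\Gamma,j,a,\xi)$ \emph{passes} if
\begin{equation}
\|C_jF_j^s\xi\|^2\leq\Gamma^2\alpha_j^s(1-\alpha_j^a)\qquad\text{for all }s\geq0 .
\label{eq:test}
\end{equation}
This is a finite test. Indeed, $\xi_s=\alpha_j^{-s/2}F_j^s\xi$ tends to zero, and $\xi_s^\top S(\alpha_j)\xi_s=\sum_{i\geq s}\|C_j\xi_i\|^2$. Checking can stop once this quantity is at most $\Gamma^2(1-\alpha_j^a)$.

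Algorithm~\ref{alg:main} keeps one open branch, with level $\Gamma$, gain $K_j$, and state $\xi$. The counter $a$ records how many residuals it has accepted. When the test fails, the branch is closed and decays under its own gain, and the next slower gain is tried. When~\eqref{eq:grid} excludes all slower gains, the level is doubled. The vector $y_j$ stores the sum of the closed branches that use $K_j$.

\begin{algorithm}[t]
\caption{Switching feedback without a disturbance model}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A,B,C,D$ satisfying Assumption~\ref{ass:main}.
\STATE Apply zero input until the first nonzero residual $d$ is observed.
\STATE Set $c=d^\top S(1)d$, $\Gamma=\sqrt c$, $j=1$, $a=0$, $\xi=0$, and all $y_i=0$.
\FOR{each residual $d_k$, beginning with $d$}
\STATE Set $\xi\leftarrow F_j\xi$ and $y_i\leftarrow F_iy_i$ for all $i$.
\WHILE{$(\Gamma,j,a+1,\xi+d_k)$ does not pass}
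\STATE Set $y_j\leftarrow y_j+\xi$; then $\xi\leftarrow0$, $a\leftarrow0$, $j\leftarrow j+1$.
\STATE If $c>\theta_j\Gamma^2$, set $\Gamma\leftarrow2\Gamma$ and $j\leftarrow1$.
\ENDWHILE
\STATE Set $\xi\leftarrow\xi+d_k$ and $a\leftarrow a+1$; apply $u_{k+1}=K_j\xi+\sum_iK_iy_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Gamma_k$ be the level when $u_k$ is applied, with $\Gamma_k=0$ before the first nonzero residual is observed.

\begin{theorem}[Peak certificate at all times]\label{thm:main}
Under Assumption~\ref{ass:main}, every step of Algorithm~\ref{alg:main} terminates. For every $k$ and every channel $E$ with $d_0,\dots,d_{k-1}\in E\ball$,
\begin{equation}
\|z_k\|\leq3\Gamma_k\leq12\,\gs(E).
\label{eq:main}
\end{equation}
If all residuals lie in $E\ball$ and some are nonzero, the whole run uses at most $N$ gains and $N(N+1)/2$ switches, where $N=\lfloor2+\log_2(\gs(E)/\sqrt c)\rfloor$.
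\end{theorem}
\begin{proof}
Before the first nonzero residual, $z_k=0$. Afterwards, fix a channel whose ellipsoid contains the residuals observed so far. Such a channel always exists.

We first bound the level. Let $j_\star$ minimise $f_E(\alpha_j)$, and put $g=f_E(\alpha_{j_\star})^{1/2}$. By~\eqref{eq:grid}, $\sqrt c\leq g\leq2\gs(E)$. Let $\Gamma_\star$ be the first of the levels $2^i\sqrt c$, $i\geq0$, that is at least $g$. Then $\Gamma_\star\leq2g\leq4\gs(E)$. For $j\leq j_\star$,
\[
\theta_j\Gamma_\star^2\geq\theta_{j_\star}g^2\geq c,
\]
so level $\Gamma_\star$ cannot be doubled before $j_\star$ has been tried. An open branch starts at zero and receives consecutive residuals. By~\eqref{eq:window}, the candidate $(\Gamma_\star,j_\star)$ therefore always passes, and the algorithm never moves beyond it. Level $2^i\sqrt c$ contains $\max\{1,i\}$ candidates, and only levels with $i\leq N$ are reached. This proves termination, the stated counts, and $\Gamma_k\leq4\gs(E)$.

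We next bound the output at time $k$. Fix a level $\Gamma'\leq\Gamma_k$. Suppose that its branch with gain $K_j$ has accepted $a_j\geq1$ residuals, and that $s_j$ further residuals have arrived since the last of them. Its present output is $C_jF_j^{s_j}\xi$, where $\xi$ is the state that passed at that last acceptance. By~\eqref{eq:test}, this output has norm at most
\[
\Gamma'\bigl[\alpha_j^{s_j}(1-\alpha_j^{a_j})\bigr]^{1/2}.
\]
Branches that accepted nothing contribute zero. Within one level the index only increases, so $s_j\geq\sum_{i>j}a_i$. Lemma~\ref{lem:order} bounds the contribution of the whole level by $\tfrac32\Gamma'$. The levels used sum to less than $2\Gamma_k$, which proves~\eqref{eq:main}.
\end{proof}

The computed number $\Gamma_k$ is a two-sided certificate. It bounds the current output, and it shows that no trace-ellipsoid design for a channel consistent with the observations can certify a peak below $\Gamma_k/4$. A factor of four in~\eqref{eq:main} is spent on finding the level. If a number $\gamma\geq\gs(E)$ is supplied, start with $\Gamma=2\gamma$. The same proof shows that the level is never doubled and that $\|z_k\|\leq3\gamma$.

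\subsection{Approaching the optimal peak}
The bound $\gs$ can be conservative. In the long run, however, both this conservatism and the constant factor can be removed. We let one additional branch try near-optimal policies for the disturbances seen so far, while Algorithm~\ref{alg:main} handles the residuals between trials. A failed trial is brought to rest before the next one begins, so the transients of different trials never overlap.

\begin{lemma}[Bringing a branch to rest]\label{lem:rest}
Suppose that an undisturbed trajectory from $\xi_0$ has output norm at most $\beta$ at all times. For every $\beta'>\beta$, some undisturbed trajectory from $\xi_0$ has output norm at most $\beta'$ and vanishes after finitely many steps.
\end{lemma}
\begin{proof}
Let $(\xi_k,v_k)$ be the given states and inputs, which are bounded. Choose $K$ with $F_K$ nilpotent. For an integer $T\geq1$, put $\chi_k=\max\{0,1-k/T\}$ and
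\[
e_0=0,\qquad e_{k+1}=F_Ke_k+(\chi_k-\chi_{k+1})\xi_{k+1}.
\]
Direct substitution shows that $(\chi_k\xi_k+e_k,\ \chi_kv_k+Ke_k)$ is an undisturbed trajectory from $\xi_0$. It vanishes for $k\geq T+n$. Since $\sup_k\|e_k\|=O(1/T)$, its output norm is at most $\beta+O(1/T)$.
\end{proof}

\begin{theorem}[Transient and asymptotic guarantees]\label{thm:asym}
Let Assumption~\ref{ass:main} hold and let $0<\varepsilon\leq1$. There is a causal controller, depending only on $A,B,C,D,\varepsilon$, such that for every channel $E$ and every disturbance sequence in $E\ball$,
\begin{equation}
\sup_k\|z_k\|\leq14\,\gs(E),\qquad
\limsup_{k\to\infty}\|z_k\|\leq(1+\varepsilon)\,\go(E\ball).
\label{eq:asym}
\end{equation}
The bound $\|z_k\|\leq14\gs(E)$ at a given time needs only $d_0,\dots,d_{k-1}\in E\ball$.
\end{theorem}
\begin{proof}
Define $\eta$ by $(1+\eta)^3=1+\varepsilon$, and let $V_k=\conv\{0,\pm d_0,\dots,\pm d_{k-1}\}\subseteq E\ball$. The additional branch is initially idle, with zero state and input.

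If it is idle at time $k$ and $V_k\neq\{0\}$, begin a trial. Fix $V=(1+\eta)V_k$ and a causal policy whose worst-case peak on $V$ is at most $\beta=(1+\eta)\go(V)$. Run the branch under this policy, giving it $d_k,d_{k+1},\ldots$ for as long as they lie in $V$. From the first residual outside $V$, give it zeros instead. Continuing the policy would produce an undisturbed trajectory with output norm at most $\beta$. By Lemma~\ref{lem:rest}, we can instead bring the branch to rest with output norm at most $(1+\eta)\beta$. It then becomes idle again. Algorithm~\ref{alg:main} receives every residual not given to this branch, and receives zero at all other steps.

The output norm of the additional branch never exceeds $(1+\eta)^3\go(E\ball)\leq2\gs(E)$. The sequence passed to Algorithm~\ref{alg:main} lies in $E\ball$, so its branches contribute at most $12\gs(E)$. This proves the first bound. The last statement of the theorem follows by causality, on extending a finite sequence by zeros.

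For the second bound, assume that some residual is nonzero. The span of $V_k$ is constant from some time $k_0$, and $V_{k_0}$ contains a ball of radius $r_0>0$ about the origin in that span. The residuals form a bounded set, so finitely many of them form an $\eta r_0$-net of it. For all sufficiently large $k$, every past or future residual therefore lies in $V_k+\eta V_k=(1+\eta)V_k$. A trial begun at such a time cannot fail. Each failed trial ends in finite time, so some trial continues for ever. From then on, Algorithm~\ref{alg:main} receives only zeros. Its finitely many branches are stable, and their outputs tend to zero. The remaining output has norm at most $(1+\varepsilon)\go(E\ball)$.
\end{proof}

This controller needs near-optimal policies for polytopic disturbance sets, such as those studied in~\cite{Blanchini,Shamma}. We make no efficiency claim for that step. Algorithm~\ref{alg:main} by itself needs only Riccati solutions and the test~\eqref{eq:test}.

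\section{Data with Unmeasured Disturbances}\label{sec:data}
Now let the plant matrices be unknown. A batch of $T$ samples satisfies
\begin{equation}
X^+=AX+BU+EW,\qquad Z=CX+DU,
\label{eq:data}
\end{equation}
where the columns of $W$ have norm at most one. Only $X,U,X^+,Z$ are recorded.

\subsection{Where does the model error enter?}
Assume that $\rank Z=n+m$. Equivalently, $\Phi=[X^\top\ U^\top]^\top$ has full row rank and $[C\ D]$ has full column rank. Then $[C\ D]=Z\Phi^\dagger$ is recovered exactly, and $\Phi^\dagger=Z^\dagger[C\ D]$, where $\dagger$ denotes the Moore--Penrose inverse. The least-squares model is
\begin{equation}
[\widehat A\ \widehat B]=X^+\Phi^\dagger=[A\ B]+EM[C\ D],\qquad M=WZ^\dagger .
\label{eq:ls}
\end{equation}
Its error enters through the same unknown channel as the disturbance. A controller that works for every channel can absorb this error without estimating it. The relevant noise-to-signal ratio is
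\begin{equation}
\nu=\|M\|\,\gs(E)\leq\frac{\gs(E)}{\sigma},\qquad
\sigma=\frac{\sigma_{n+m}(Z)}{\sqrt T}.
\label{eq:nu}
\end{equation}
Here $\sigma_{n+m}(Z)$ is the smallest nonzero singular value of $Z$, and the inequality uses $\|W\|\leq\sqrt T$. Thus $\sigma$ is the root-mean-square output of the experiment in its least excited direction. Hats denote the benchmarks of the estimated plant.

\begin{lemma}[Benchmarks of the estimated plant]\label{lem:pert}
If $\nu\leq1/64$, then
\[
\widehat\gamma_\star(E)\leq1.11\,\gs(E),\qquad
\widehat\gamma_{\rm opt}(E\ball)\leq\go(E\ball)/(1-\nu).
\]
\end{lemma}
\begin{proof}
Put $\mu=\|M\|$. Take an admissible pair $(\alpha,K)$ for the true plant whose value $\gamma=J_E(\alpha,K)^{1/2}$ satisfies $4\mu\gamma<1$. Set $\alpha'=\alpha+(1-\alpha)/16$ and $H(\lambda)=C_K(I-\lambda F_K)^{-1}E$. For $|\lambda|^2\leq1/\alpha'$, the Cauchy--Schwarz inequality and~\eqref{eq:J} give
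\[
\|\lambda H(\lambda)\|\leq\gamma\Bigl(\frac{1-\alpha}{\alpha'-\alpha}\Bigr)^{1/2}=4\gamma .
\]
The estimated closed loop is $\widehat F_K=F_K+EMC_K$, and
\[
\det(I-\lambda\widehat F_K)=\det(I-\lambda F_K)\det(I-\lambda H(\lambda)M)\neq0
\]
on this disc. Hence $(\alpha',K)$ is admissible for the estimated plant, whose corresponding transfer function is $(I-\lambda HM)^{-1}H$. Parseval's identity on the boundary circle gives
\[
(1-\alpha')\widehat J_E(\alpha',K)\leq(1-4\mu\gamma)^{-2}(1-\alpha)\gamma^2 .
\]
Letting $\gamma$ approach $\gs(E)$ yields $\widehat\gamma_\star(E)\leq(16/15)^{3/2}\gs(E)\leq1.11\gs(E)$.

Next take a policy for the true plant with peak at most $\beta$ on $E\ball$, where $\mu\beta<1$. Put $q=1/(1-\mu\beta)$. After scaling, the policy has peak at most $q\beta$ on $qE\ball$. Apply the scaled policy to the estimated plant with disturbances $Ew_k$, $\|w_k\|\leq1$. By~\eqref{eq:ls}, this is the true plant with disturbances $E(w_k+Mz_k)$. Since $1+\mu q\beta=q$, induction gives $\|z_k\|\leq q\beta$ for all $k$. Let $\beta$ approach $\go(E\ball)$ and use $\mu\go(E\ball)\leq\nu$.
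\end{proof}

\subsection{Closing the loop on the true plant}
The controller is now built from the estimated matrices, and it uses them to compute its residuals.

\begin{theorem}[Guarantees from unmeasured-disturbance data]\label{thm:data}
Let the true plant satisfy Assumption~\ref{ass:main}. Suppose that the batch satisfies~\eqref{eq:data}, $\rank Z=n+m$, $(\widehat A,\widehat B)$ is controllable, and $\nu\leq1/64$. Apply the controller of Theorem~\ref{thm:asym} for $(\widehat A,\widehat B,C,D)$ to the true plant, with $x_0=0$. For every disturbance sequence in $E\ball$,
\[
\sup_k\|z_k\|\leq21\,\gs(E),\qquad
\limsup_{k\to\infty}\|z_k\|\leq(1+\varepsilon)(1+23\nu)\,\go(E\ball).
\]
The first bound also holds for Algorithm~\ref{alg:main} alone.
\end{theorem}
\begin{proof}
The matrix $C$ is injective, so the estimated plant satisfies Assumption~\ref{ass:main}. If the true disturbance is $Ew_k$ with $\|w_k\|\leq1$, the closed loop is the estimated plant driven by the residuals
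\[
x_{k+1}-\widehat Ax_k-\widehat Bu_k=E(w_k-Mz_k).
\]
Suppose that $\|z_i\|\leq21\gs(E)$ for all $i<k$. The first $k$ residuals then lie in $(1+21\nu)E\ball$. Theorem~\ref{thm:asym} (or Theorem~\ref{thm:main}) and Lemma~\ref{lem:pert} give
\[
\|z_k\|\leq14\bigl(1+\tfrac{21}{64}\bigr)1.11\,\gs(E)\leq21\gs(E).
\]
The first bound follows by induction. All residuals therefore lie in $(1+21\nu)E\ball$, and
\[
\limsup_{k\to\infty}\|z_k\|\leq(1+\varepsilon)\frac{1+21\nu}{1-\nu}\,\go(E\ball).
\]
The fraction is at most $1+23\nu$ when $\nu\leq1/64$.
\end{proof}

By~\eqref{eq:nu}, the condition on $\nu$ holds whenever $\sigma\geq64\gs(E)$, with no assumption on the statistics of $W$. It is a hypothesis about the experiment. The controller does not use it, and it cannot in general be verified from the batch alone.

\section{A Lower Bound for Linear Feedback}
One might hope to replace switching by a fixed linear combination of the gains, or by some other linear law. We show that this cannot give an absolute constant. By a linear controller we mean any law $u_k=\sum_{i\leq k}G_{k,i}x_i$, which allows time variation and unlimited memory.

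In the example, each disturbance direction can be rejected cheaply on an interval of time scales. A linear controller must distribute its response to that direction over the interval in advance. We then choose directions whose intervals share a scale, but whose responses have been placed on different scales.

\begin{theorem}[Loss of linear controllers]\label{thm:linear}
For every integer $L\geq1$, there is a single-input plant of order $n=4(2^L-1)$ that satisfies Assumption~\ref{ass:main} and has the following property. For every linear controller, there is a channel $E\neq0$ with
\[
\sup_{d_0,d_1,\ldots\in E\ball}\ \sup_k\|z_k\|\geq\tfrac15\sqrt L\;\gs(E).
\]
\end{theorem}
\begin{proof}
\emph{The plant.} Let $\mathcal T$ consist of the integer interval $(0,2^L]$ and all intervals of length at least two obtained from it by repeated halving. It has $2^L-1$ members, written $b=(b^-,b^+]$. Assign them distinct frequencies $\omega_b\in(0,\pi)$. For a small $h>0$, put
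\[
r_i=1-h^{2i+1},\qquad
\lambda_b=r_{b^+}e^{\mathrm i\omega_b},\qquad
\lambda_b'=r_{b^-}e^{\mathrm i\omega_b}.
\]
Let $\Lambda$ be the set of all $\lambda_b$ and $\lambda_b'$. The plant has one complex coordinate, regarded as two real coordinates, for each $\lambda\in\Lambda$:
\[
x_{\lambda,k+1}=\lambda^{-1}(x_{\lambda,k}+u_k)+d_{\lambda,k},\qquad
z_k=\begin{bmatrix}\delta x_k\\u_k\end{bmatrix},
\]
with $u_k\in\mathbb R$ and $\delta>0$. Its $n$ eigenvalues are distinct and the input excites every mode, so Assumption~\ref{ass:main} holds.

An undisturbed trajectory satisfies $\lambda^kx_{\lambda,k}=x_{\lambda,0}+\sum_{i<k}u_i\lambda^i$. Let $e_b$ be the state equal to $-1$ at $\lambda_b$ and zero elsewhere. A bounded undisturbed trajectory from $e_b$ must therefore satisfy
\begin{equation}
\sum_{i\geq0}u_i\lambda_b^i=1,\qquad
\sum_{i\geq0}u_i\lambda^i=0\quad(\lambda\in\Lambda,\ \lambda\neq\lambda_b).
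\label{eq:interp}
\end{equation}
Conversely,~\eqref{eq:interp} gives $x_{\lambda,k}=-\sum_{i\geq0}u_{k+i}\lambda^i$. For $j=1,\dots,2^L$, let $E_j$ have as columns the $L$ vectors $e_b$ with $j\in b$.

\emph{The benchmark.} Fix $j\in b$ and put $\alpha=1-h^{2j}$. Define
\[
\phi_\mu(\zeta)=\frac{\sqrt\alpha\,(\zeta-\mu)}{1-\alpha\bar\mu\zeta},\qquad
g(\zeta)=\frac{1-\alpha|\lambda_b|^2}{1-\alpha\bar\lambda_b\zeta}\prod_\mu\frac{\phi_\mu(\zeta)}{\phi_\mu(\lambda_b)}=\sum_{i\geq0}g_i\zeta^i,
\]
where $\mu$ ranges over $(\Lambda\cup\bar\Lambda)\setminus\{\lambda_b\}$. Then $g(\lambda_b)=1$ and $g(\mu)=0$, so the real input $u_i=2\operatorname{Re}g_i$ satisfies~\eqref{eq:interp}. The function $g$ is analytic on a neighbourhood of the disc $|\zeta|\leq\alpha^{-1/2}$, and $|\phi_\mu|=1$ on its boundary. Parseval's identity gives
\[
\sum_{i\geq0}\alpha^{-i}|g_i|^2=(1-\alpha|\lambda_b|^2)\prod_\mu|\phi_\mu(\lambda_b)|^{-2}.
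\]
As $h\to0$, we have $1-r_{b^+}=o(1-\alpha)$ and $1-\alpha=o(1-r_{b^-})$. Hence
\[
\frac{1-\alpha|\lambda_b|^2}{1-\alpha}\to1,\qquad
|\phi_{\lambda_b'}(\lambda_b)|=\frac{\sqrt\alpha\,(r_{b^+}-r_{b^-})}{1-\alpha r_{b^-}r_{b^+}}\to1 .
\]
Every other $\mu$ approaches the unit circle at an argument different from $\omega_b$, so its factor also tends to one.

Fix $h$ so that $\sum_i\alpha^{-i}u_i^2\leq5(1-\alpha)$ for all the finitely many pairs $(j,b)$. These inputs, and hence the resulting states, decay geometrically at a rate strictly below $\sqrt\alpha$. We can thus fix $\delta$ so small that $\sum_i\alpha^{-i}\|z_i\|^2\leq6(1-\alpha)$ for all pairs. By~\eqref{eq:lqr} and~\eqref{eq:f},
\begin{equation}
\gs(E_j)\leq\sqrt{6L}\qquad\text{for every }j.
\label{eq:cheap}
\end{equation}

\emph{The controller.} Under a linear controller, $u_{k+1}=\sum_{t=0}^kR_{t,k-t}d_t$ for certain row vectors $R_{t,i}$. Let $\Pi$ be the largest worst-case peak over the channels $E_j$. We may assume that $\Pi$ is finite. Aligning each disturbance with its coefficient gives
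\begin{equation}
\sum_{t=0}^k\|R_{t,k-t}E_j\|\leq\Pi\qquad\text{for all }k,j.
\label{eq:rows}
\end{equation}
For an integer interval $I=(I^-,I^+]$, put $\psi_I(i)=r_{I^+}^{\,i}-r_{I^-}^{\,i}\geq0$. These sequences are additive over adjacent intervals, and $\Psi=\psi_{(0,2^L]}$ is summable and at most one. A single disturbance $d_t=e_b$ produces a bounded trajectory. Subtracting the equations~\eqref{eq:interp} at $\lambda_b$ and $\lambda_b'$ gives
\[
\sum_{i\geq0}|R_{t,i}e_b|\,\psi_b(i)\geq1\qquad\text{for all }t,b .
\]
Fix an integer $N\geq1$. By additivity, each $b\in\mathcal T$ has a half $I$ with
\[
\frac1N\sum_{t<N}\sum_{i\geq0}|R_{t,i}e_b|\,\psi_I(i)\geq\frac12 .
\]
Start from $b_1=(0,2^L]$. Let $I_\ell$ be such a half of $b_\ell$, and let $b_{\ell+1}$ be the \emph{other} half. After $L$ steps we reach a singleton $\{j\}$. The intervals $I_1,\dots,I_L$ are disjoint, and each $e_{b_\ell}$ is a column of $E_j$. Summing over $\ell$ therefore gives, for every integer $N'\geq0$,
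\[
\frac L2\leq\frac1N\sum_{t<N}\sum_{i\geq0}\|R_{t,i}E_j\|\,\Psi(i)
\leq\frac{N+N'}{N}\,\Pi+\Pi\sum_{i>N'}\Psi(i).
\]
In the last step, the terms with $i\leq N'$ are grouped by $t+i$ and bounded by~\eqref{eq:rows}, and the others use $\|R_{t,i}E_j\|\leq\Pi$. The right side does not depend on $j$. Letting $N\to\infty$ and then $N'\to\infty$ gives $\Pi\geq L/2$. Together with~\eqref{eq:cheap} and $2\sqrt6<5$, this proves the theorem.
\end{proof}

The lower bound grows slowly. It rules out a plant-independent factor for linear feedback, but it does not say that Algorithm~\ref{alg:main} outperforms linear designs on small plants.

\section{Conclusion}
For a known plant under Assumption~\ref{ass:main}, exact state feedback from rest can match the optimal trace-ellipsoid peak bound within a factor of $12$, simultaneously for all disturbance channels. The argument rests on two facts: the Riccati gains do not depend on the channel, and their transients have a bounded sum when fast gains precede slow ones. A guarantee of this kind requires nonlinear feedback. It can be combined with asymptotic near-optimality among all causal policies, and under the conditions of Theorem~\ref{thm:data} it removes the need to measure disturbances in the experiment. The constants have not been optimised. It remains open what the best transient factor is, and whether the transient benchmark $\gs$ can be replaced by $\go$. Measurement noise and output feedback are not covered.

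\end{document}
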